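\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.3cm,right=2.3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pr}{Proposition}
\newtheorem{df}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\uf}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathfrak{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ad}{a^\dagger}
\newcommand{\ar}{a^\delta_\alpha}
\newcommand{\ta}{\tilde a}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title{\bf Sharp Convergence Rates for Online Local Volatility Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a family of local variance surfaces, indexed by the spot price, from call prices with an $L^2$ error $\delta$. The family lies between two positive bounds and differs from a constant by an element of a Bochner--Sobolev space of order $r>1$ in maturity and log-moneyness. Albani and Zubelli derived the Bregman rate $\OO(\delta)$ for Tikhonov regularization of this problem from a source condition and a tangential cone condition. We show that, on bounded sets, the $L^2$ distance between prices is equivalent to a weighted negative norm of the difference of the reciprocal variances. This gives rates without either condition. On bounded ranges of log-moneyness, the $L^2$ error is $\OO(\delta^{r/(r+2)})$ away from zero maturity and $\OO(|\log\delta|^{-r})$ up to it. No method does better uniformly near a family that satisfies the bounds strictly. For such a family and a quadratic penalty centered elsewhere, we find the worst-case error in the full Sobolev norm up to constant factors as $\delta\to0$. Its square reaches $\OO(\delta^{4/3})$ under a source condition of any size. Under Morozov's principle it is $\OO(\delta)$ if and only if the range condition holds.
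\end{abstract}

\noindent{\bf Keywords:} Local Volatility Calibration, Tikhonov Regularization, Conditional Stability, Morozov's Principle, Converse Results.

\section{Introduction}\label{sec:intro}

To calibrate Dupire's model \cite{dupire} is to find the diffusion coefficient of a parabolic equation from noisy values of its solution. The problem is nonlinear and ill-posed, and it is usually solved by Tikhonov regularization. This article determines how fast the regularized solutions converge.

Let $S_0$ be the spot price, $\tau$ the maturity, $y$ the logarithm of the ratio of strike to spot, and $a=\sigma^2/2$ the local variance. On $D=(0,T)\times\R$ the call price $u$ solves
\begin{equation}\label{dup}
u_\tau-bu_y=a\,(u_{yy}-u_y),\qquad u(0,y)=S_0(1-e^y)^+,
\end{equation}
with a constant $b$, and it tends to $S_0$ as $y\to-\infty$ and to $0$ as $y\to+\infty$. In the online formulation of Albani and Zubelli \cite{AZ}, a price surface is observed for each spot $S_0=S_{\min}+s$, $s\in[0,S]$. The unknown $\ad(s,\tau,y)$ lies in a convex set $\Q$ modeled on
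\[
X=H^l(0,S;H^r(D)),\qquad l>1/2,\quad r=1+\varepsilon>1 .
\]
If $\uf$ denotes the map from variances to prices, the data satisfy $\|\uf^\delta-\uf(\ad)\|_{L^2}\le\delta$. One computes a minimizer $\ar\in\Q$ of
\begin{equation}\label{tik}
\|\uf(a)-\uf^\delta\|_{L^2}^2+\alpha f(a),
\end{equation}
where $f$ is a convex penalty.

The main results of \cite{AZ}, Theorems 2 and 4, state the Bregman rate $D_\xi(\ar,\ad)=\OO(\delta)$ for $q$-coercive penalties, with $\alpha\approx\delta$ or with Morozov's principle. The argument has two ingredients. The first is an approximation of the subgradient $\xi$ by $\K^*\omega$, where $\K=\uf'(\ad)$. For $q>1$ its error has to vanish with $\delta$ while $\omega$ stays bounded, which amounts to the range condition $\xi\in\ran\K^*$. The second is a tangential cone condition (see also \cite{DZ}), stated in the $W^{1,2}_2$ norm and applied in the $L^2$ norm. We shall see that the $L^2$ version fails when $r<2$.

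For a single surface, rates under source conditions appear in \cite{crepey,EE,DSZ}, and a discrete setting is treated in \cite{ADZ}. Egger and Engl \cite{EE} obtain rates from smoothness and decay when the term structure is known. Stability estimates for time-independent volatilities are given in \cite{BBCS}. The classical nonlinear theory \cite{EKN,Neu89} gives norm rates up to $\delta^{2/3}$ if the source element is small; see \cite{IJ} for a weaker hypothesis and \cite{Jin} for saturation of the discrepancy principle. Converse results for linear equations are in \cite{Neu97,AEHS}. We know of no matching upper and lower rates for a variance that depends freely on both maturity and strike.

Our contributions are as follows. They all rest on Theorem~\ref{th:lin}, which shows that $\uf$ behaves in $L^2$ like a linear map of $1/a$. We call $\ad$ \emph{interior} if it stays away from the pointwise bounds that define $\Q$.

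First, we prove rates that assume only $f(\ad)<\infty$. On bounded ranges of $y$, the $L^2$ error is $\OO(\delta^{r/(r+2)})$ away from $\tau=0$ and $\OO(|\log\delta|^{-r})$ up to $\tau=0$. On any neighborhood of an interior point, both orders are optimal among all methods (Theorem~\ref{th:free}).

Second, for $q$-coercive penalties with $q\le2$ or $r\ge2$, we prove $D_\xi(\ar,\ad)=\OO(\Phi(\delta))$ for every subgradient $\xi$. Here $\Phi$ is the explicit function \eqref{Phi}, which is $\OO(\delta)$ under the range condition (Theorems~\ref{th:breg} and~\ref{th:mor}). Some restriction on $(q,r)$ is necessary (Proposition~\ref{pr:q}).

Third, for $f(a)=\|a-a_0\|_X^2$ and interior $\ad\ne a_0$, we find the exact order of the worst-case error in $X$. When $\alpha$ and $\delta^2/\alpha$ are small, it is
\[
\|\alpha(\K^*\K+\alpha)^{-1}(\ad-a_0)\|_X+\delta/\sqrt\alpha
\]
(Theorem~\ref{th:exact}). This characterizes the H\"older rates, up to the Bregman rate $\delta^{4/3}$, with no smallness condition on the source. Under Morozov's principle the squared worst-case error has the exact order $\Phi(\delta)$ (Theorem~\ref{th:morexact}).

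Section~\ref{sec:pre} treats the direct problem and Section~\ref{sec:for} the forward operator. A priori parameter choices are analyzed in Section~\ref{sec:inv} and discrepancy principles in Section~\ref{sec:mor}. Section~\ref{sec:ex} contains examples. Four technical proofs are left to the appendix.

\section{Preliminaries}\label{sec:pre}

Fix $T,S,S_{\min}>0$, $b\in\R$, $r>1$, $l>1/2$ and constants $0<a_1<\bar a<a_2$. Put
\[
Q=\{a\in\bar a+H^r(D):a_1\le a\le a_2\}.
\]
This is the set used in \cite{AZ}, with the reference surface taken constant. A subset of $Q$ is called bounded if $a-\bar a$ is bounded in $H^r(D)$ on it. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants never depend on $\alpha$, $\delta$ or the noise.

Let $\T=\partial_\tau-b\partial_y$, $\Lambda=\partial_y^2-\partial_y$ and $\Lambda^*=\partial_y^2+\partial_y$. For $a\in Q$, let $p(\tau,\cdot)$ be the density of the diffusion $dZ=(a-b)\,d\tau+\sqrt{2a}\,dB$ with $Z_0=0$. It\^o's formula gives $\T p=\Lambda(ap)$ in distributions. Since $\Lambda(1-e^y)^+$ is the Dirac mass at $0$, the solution of \eqref{dup} is $u(a)=S_0(1-e^y)^+*p$. Hence
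\begin{equation}\label{theta}
\theta_a:=\T u(a)=a\Lambda u(a)=S_0\,ap,\qquad \T(\theta_a/a)=\Lambda\theta_a .
\end{equation}
A uniformly elliptic diffusion with bounded H\"older coefficients has two-sided Gaussian bounds, with constants depending only on $T$, the ellipticity and the H\"older norms; see \cite[(1.2) and Theorem 1.2(i)]{MPZ}. As $r>1$, this gives, uniformly on bounded subsets of $Q$,
\begin{equation}\label{gauss}
C^{-1}\tau^{-1/2}e^{-Cy^2/\tau}\le\theta_a(\tau,y)\le C\tau^{-1/2}e^{-y^2/(C\tau)} .
\end{equation}
In particular $\theta_a\in L^2(D)$.

Let $W=W^{1,2}_2(D)$ be the space of $v$ with $v,v_\tau,v_y,v_{yy}\in L^2(D)$. It embeds in $C([0,T];H^1(\R))$, and $\|v_y\|_{L^4}^2\le3\|v\|_\infty\|v_{yy}\|_{L^2}$. Thus
\begin{equation}\label{Walg}
\|v\|_\infty+\|v_y\|_{L^4}\lesssim\|v\|_W ,
\end{equation}
and $W$ is an algebra. Set
\[
W_0=\{v\in W:v(0,\cdot)=0\},\qquad V=\{\psi\in W:\psi(T,\cdot)=0\}.
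\]
We regard $L^2(D)$ as a subspace of $V^*$. For $a,\ta\in Q$, the difference $w=u(a)-u(\ta)$ vanishes at $\tau=0$ and has $\T w,\Lambda w\in L^2(D)$. So $w\in W_0$.

We divide Dupire's equation by $a$ and define
\[
P_av=a^{-1}\T v-\Lambda v,\qquad P_a^*\psi=-\T(\psi/a)-\Lambda^*\psi .
\]
Then $\int(P_av)\psi=\int vP_a^*\psi$ for $v\in W_0$ and $\psi\in V$. The point of the division is that $P_a^*$ involves only one derivative of $a$.

\begin{pr}\label{pr:iso}
The maps $P_a:W_0\to L^2(D)$ and $P_a^*:V\to L^2(D)$ are isomorphisms. Hence $P_a$ extends by transposition to an isomorphism $L^2(D)\to V^*$. These maps and their inverses are uniformly bounded on bounded subsets of $Q$.
\end{pr}

The proof is in the appendix.

\section{The Forward Operator}\label{sec:for}

Extend $g\in L^2(0,S;H^r(D))$ to an even $2S$-periodic function of $s$, with Fourier coefficients $\hat g(j)$. As in \cite{AZ}, $X$ is the Hilbert space with norm
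\[
\|g\|^2=\sum_{j\in\mathbb Z}(1+|j|^l)^2\|\hat g(j)\|_{H^r}^2 .
\]
It embeds in $C([0,S];H^r(D))$. Point evaluations are therefore continuous, and a bounded sequence converges weakly in $X$ exactly when it converges pointwise. Let $Y=L^2((0,S)\times D)$. Unmarked norms and inner products are those of $X$ or $Y$. Put
\[
\Q=\{a\in\bar a+X:a_1\le a\le a_2\},\qquad \uf(a)(s)=u(a(s))-u(\bar a),
\]
where both prices are taken at the spot $S_{\min}+s$. The set $\Q$ is weakly closed, and $a\in\Q$ is interior if $a_1<\inf a\le\sup a<a_2$. The objects $P_a$ and $\theta_a$ are understood for each $s$ separately.

\begin{lem}\label{lem:alg}
We have $\|g\tilde g\|\lesssim\|g\|\|\tilde g\|$ on $X$. If $a\in\Q$, then $1/a\in\R\oplus X$.
\end{lem}

The proof is in the appendix. From now on we fix $\ad\in\Q$ and write
\[
c=1/\ad,\qquad\theta=\theta_{\ad},\qquad P=P_{\ad},\qquad \K g=P^{-1}(c^2g\theta).
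\]
By \eqref{gauss}, $\K:X\to Y$ is bounded and injective. To $a\in\Q$ we associate
\begin{equation}\label{hkw}
h=a-\ad,\qquad k=\frac{h}{1+ch},\qquad w=\uf(a)-\uf(\ad).
\end{equation}
Then $c^2k=1/\ad-1/a$ and $h-k=ckh$. Thus $k$ is an affine function of the reciprocal variance. The role of the reciprocal coefficient is familiar from one-dimensional homogenization, and duality is a standard way to obtain $L^2$ estimates of the kind below; compare \cite{KNS}.

\begin{theo}[Linearization]\label{th:lin}
{\rm(i)} Uniformly for $a,\ta$ in a bounded subset of $\Q$,
\begin{equation}\label{equiv}
\|\uf(a)-\uf(\ta)\|\asymp\|(1/\ta-1/a)\,\theta_{\ta}\|_{L^2(0,S;V^*)} .
\end{equation}
The map $\uf$ is injective and sends weakly convergent sequences to strongly convergent ones.

{\rm(ii)} There are $\varrho\in(0,1]$ and a bounded linear map $k\mapsto N_k$ from $X$ to $\mathcal L(Y)$ such that, for $a\in\Q$ with $\|h\|\le\varrho$,
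\begin{gather}
h=\sum_{n\ge0}(ck)^nk,\qquad w=\sum_{n\ge0}N_k^n\,\K k,\label{series}\\
\tfrac12\|h\|\le\|k\|\le2\|h\|,\qquad\tfrac12\|w\|\le\|\K k\|\le2\|w\|.\label{comp}
\end{gather}
In particular $\K=\uf'(\ad)$. If $\ad$ is interior, every small $k\in X$ comes from some $a\in\Q$.
\end{theo}

\begin{proof}
Since $P_au(a)=0=P_{\ta}u(\ta)$ as differential expressions,
\begin{equation}\label{ident}
P_a\big(u(a)-u(\ta)\big)=(1/\ta-1/a)\,\theta_{\ta}.
\end{equation}
With Proposition~\ref{pr:iso}, this identity shows that $\uf(a)(s)\in W_0$ and $\theta_{a(s)}\in L^2(D)$ are continuous in $s$, and it gives \eqref{equiv}. Injectivity follows from $\theta_{\ta}>0$. If $a_n\rightharpoonup\ta$, then $(1/\ta-1/a_n)\theta_{\ta}\to0$ in $Y$ by dominated convergence. This proves (i).

For $v\in L^2(D)$, define $m\T v\in V^*$ by $\psi\mapsto-\int v\,\T(m\psi)$. By \eqref{Walg},
\[
\|m\T v\|_{V^*}\lesssim(\|m\|_\infty+\|\nabla m\|_{L^2})\|v\|_{L^2}.
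\]
So $N_kv=P^{-1}(c^2k\,\T v)$ satisfies $\|N_k\|_{\mathcal L(Y)}\lesssim\|k\|$. We have $P_a=P-c^2k\T=P(I-N_k)$, and \eqref{ident} with $\ta=\ad$ becomes $(I-N_k)w=\K k$. Also $h=k/(1-ck)$. Part (ii) now follows from Neumann series and Lemma~\ref{lem:alg}.
\end{proof}

The quadratic term $h-k=ckh$ will be controlled by an inequality of Ehrling type. It takes the place of a smallness condition.

\begin{lem}\label{lem:ehr}
For $\xi\in X$ and $\epsilon>0$ there is $C_\epsilon$ such that
\[
|\langle\xi,ckg\rangle|\le(\epsilon\|k\|+C_\epsilon\|\K k\|)\,\|g\|\qquad\text{for all }k,g\in X.
\]
\end{lem}

\begin{proof}
Otherwise there are unit vectors $k_n,g_n$ with $|\langle\xi,ck_ng_n\rangle|>\epsilon+n\|\K k_n\|$. The left side is bounded, so $\K k_n\to0$. Since $\K$ is injective, $k_n\rightharpoonup0$. Then $ck_ng_n$ is bounded in $X$ and tends to zero pointwise, hence weakly. This is a contradiction.
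\end{proof}

We next remove the weight in \eqref{equiv}. Fix any $R>0$ and put
\[
D_\eta=(\eta,T)\times(-R,R),\qquad\Omega_\eta=(0,S)\times D_\eta,\qquad\vartheta=\frac r{r+2}.
\]
In the next two statements, $0<\eta\le T/2$, and $C$ is independent of $\eta$ and uniform for $a$ in bounded sets. Both are proved in the appendix.

\begin{lem}\label{lem:mult}
For $a\in Q$ and $\phi\in C_c^\infty(D_\eta)$, the functions $\phi\theta_a$ and $\phi/\theta_a$ belong to $V$, with norms at most $Ce^{C/\eta}\|\phi\|_W$.
\end{lem}

\begin{pr}\label{pr:stab}
For $a\in\Q$, $g\in L^2(0,S;H^r(D))$ and $v\in H^r(D)$,
\begin{align}
\|g\|_{L^2(\Omega_\eta)}&\le Ce^{C/\eta}\,\|g\theta_a\|_{L^2(0,S;V^*)}^{\vartheta}\,\|g\|_{L^2(0,S;H^r)}^{1-\vartheta},\label{stab}\\
\|v\|_{L^2(D_0)}&\le C\big(\|v\|_{L^2(D_\eta)}+\eta^r\|v\|_{H^r}\big).\label{layer}
\end{align}
\end{pr}

Our lower bounds use two kinds of perturbation. Take nonzero, nonnegative functions $\chi\in C_c^\infty(D)$ and $\tilde\chi\in C_c^\infty((0,1)\times(\R\setminus\{0\}))$. For large $N$ and small $\eta$, put
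\[
\phi_N=\chi\cos(Ny),\qquad g_N=N^{-r}(\ad)^2\phi_N,\qquad\tilde g_\eta=\eta^{r-1/2}\tilde\chi(\tau/\eta,y).
\]
For $\phi\in C_c^\infty(D)$ we also put $\omega_\phi=P^*(\phi/\theta)$. It lies in $Y$ by Lemma~\ref{lem:mult}, and
\begin{equation}\label{omega}
\langle\K g,\omega_\phi\rangle=\int_0^S\!\!\int_D c^2g\phi\qquad(g\in X).
\end{equation}

\begin{lem}\label{lem:test}
We have $\|g_N\|+\|\tilde g_\eta\|\lesssim1$ and
\[
\|\K g_N\|\lesssim N^{-r-2},\quad\|\K\tilde g_\eta\|\lesssim e^{-1/(C\eta)},\quad\|\omega_{\phi_N}\|\lesssim N^2,\quad\|\K^*\omega_{\phi_N}\|\lesssim N^{-r}.
\]
\end{lem}

\begin{proof}
The Fourier transform gives $\|\phi_N\|_{H^{\pm r}(\R^2)}\lesssim N^{\pm r}$ and $\|\tilde g_\eta\|_{H^r(\R^2)}\lesssim1$. With Lemma~\ref{lem:alg} and \eqref{omega}, this bounds $g_N$, $\tilde g_\eta$ and $\K^*\omega_{\phi_N}$. Lemma~\ref{lem:mult} bounds $\omega_{\phi_N}$. For $\psi\in V$, the same lemma gives
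\[
\Big|\int_D\phi_N\theta\psi\Big|=N^{-2}\Big|\int_D\cos(Ny)(\chi\theta\psi)_{yy}\Big|\lesssim N^{-2}\|\psi\|_W,
\]
which bounds $\K g_N$. Finally, $\theta\lesssim e^{-1/(C\eta)}$ on the support of $\tilde g_\eta$ by \eqref{gauss}.
\end{proof}

For $\alpha>0$ we use the notation
\[
\K_\alpha=\K/\sqrt\alpha,\qquad\langle g,\tilde g\rangle_\alpha=\langle g,\tilde g\rangle+\langle\K_\alpha g,\K_\alpha\tilde g\rangle,\qquad L_\alpha=(I+\K_\alpha^*\K_\alpha)^{-1}\K_\alpha^* .
\]
Since $\langle L_\alpha z,g\rangle_\alpha=\langle z,\K_\alpha g\rangle$, we have $\|L_\alpha z\|_\alpha\le\|z\|$. The next result says that $\K^*\K$ has spectrum at every small scale.

\begin{pr}\label{pr:gap}
There is $\sigma_0\in(0,1]$ with $\|L_\alpha\|_{\mathcal L(Y,X)}\ge\sigma_0$ for all small $\alpha$.
\end{pr}

\begin{proof}
We have $L_\alpha^*=(I+\K_\alpha\K_\alpha^*)^{-1/2}\K_\alpha(I+\K_\alpha^*\K_\alpha)^{-1/2}$. Hence
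\[
|\langle\K_\alpha g,\omega\rangle|\le\|L_\alpha\|\,\|g\|_\alpha\big(\|\omega\|^2+\|\K_\alpha^*\omega\|^2\big)^{1/2}.
\]
Take $N^{r+2}=\alpha^{-1/2}$, $g=g_N$ and $\omega=\omega_{\phi_N}$. By \eqref{omega} the left side is $N^2S\int_D\phi_N^2\gtrsim N^2$. By Lemma~\ref{lem:test} the right side is at most $C\|L_\alpha\|N^2$.
\end{proof}

We close the section by showing that the change of variable from $h$ to $k$ is needed.

\begin{pr}\label{pr:cone}
Let $r<2$ and let $\ad$ be interior. Then the cone condition $\|w-\K h\|\le C\|w\|$ fails in every neighborhood of $\ad$, for every $C$.
\end{pr}

\begin{proof}
Take $k=tg_N$ with $t>0$ small. Then $h-k=ckh\ge ck^2/2$ pointwise. Lemma~\ref{lem:test} and \eqref{omega} give
\begin{equation}\label{osc}
\|h\|\lesssim t,\qquad\|w\|+\|\K k\|\lesssim tN^{-r-2},\qquad\langle\K(h-k),\omega_\chi\rangle\gtrsim t^2N^{-2r}.
\end{equation}
For $t=N^{(r-2)/2}$ and $N\to\infty$, we get $h\to0$ and $\|\K h\|/\|w\|\to\infty$.
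\end{proof}

\section{The Inverse Problem}\label{sec:inv}

We always assume that $f:\Q\to[0,\infty]$ is convex and weakly lower semicontinuous, that its sublevel sets are bounded, and that $f(\ad)<\infty$. The data satisfy $\|\uf^\delta-\uf(\ad)\|\le\delta$. Minimizers $\ar$ of \eqref{tik} exist by Theorem~\ref{th:lin}(i). Their residual $\rho=\|\uf(\ar)-\uf^\delta\|$ satisfies
\begin{equation}\label{min}
\rho^2+\alpha f(\ar)\le\delta^2+\alpha f(\ad).
\end{equation}

The first result needs nothing more. The choice $\alpha\asymp\delta^2$ for conditionally stable problems is due to Cheng and Yamamoto \cite{CY}; see also \cite{EH}.

\begin{theo}[Rates Without Source Conditions]\label{th:free}
Fix $R>0$ and $\eta_0\in(0,T/2]$.

{\rm(i)} If $\alpha\asymp\delta^2$, then for small $\delta$
\begin{equation}\label{free}
\|\ar-\ad\|_{L^2(\Omega_{\eta_0})}\lesssim\delta^{r/(r+2)},\qquad\sup_{s\in[0,S]}\|\ar(s)-\ad(s)\|_{L^2(D_0)}\lesssim|\log\delta|^{-r}.
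\end{equation}
The constants are uniform for $\ad$ in a sublevel set of $f$.

{\rm(ii)} Let $B\subset\Q$ be an $X$-ball around an interior point. For every reconstruction map and all small $\delta$, the worst-case errors over true families in $B$ and noise of norm at most $\delta$ are $\gtrsim\delta^{r/(r+2)}$ and $\gtrsim|\log\delta|^{-r}$ in the two norms of \eqref{free}, respectively.
\end{theo}

\begin{proof}
(i) By \eqref{min}, $\ar$ stays in a bounded set and $\|w\|\lesssim\delta$. We use only these two facts. Composition with a smooth function vanishing at $0$ maps bounded sets of $H^r$ to bounded sets, because $r>1$ \cite[Chapter 5]{RS}. So $g=1/\ad-1/\ar$ is bounded in $L^2(0,S;H^r)$. Since $|h|\le a_2^2|g|$, estimates \eqref{equiv} and \eqref{stab} give
\[
\|h\|_{L^2(\Omega_\eta)}\le Ce^{C/\eta}\delta^\vartheta\qquad(0<\eta\le T/2).
\]
This proves the first bound. Splitting the Fourier series in $s$ at a frequency $J\ge1$ gives
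\[
\sup_s\|h(s)\|_{L^2(D_\eta)}\lesssim J^{1/2}\|h\|_{L^2(\Omega_\eta)}+J^{1/2-l}\|h\|.
\]
Choose $\eta=2C/(\vartheta|\log\delta|)$ and $J=\delta^{-\vartheta/2}$. The right side is then bounded by a positive power of $\delta$, and \eqref{layer} gives the second bound.

(ii) Let $\ad$ be the center of $B$. Choose $\chi$ supported in $D_{\eta_0}$ and $\tilde\chi$ supported in $|y|<R$. Take either $k=tg_N$ with $N^{-r-2}=\delta$, or $k=t\tilde g_\eta$ with $e^{-1/(C\eta)}=\delta$, where $C$ comes from Lemma~\ref{lem:test}. For a small fixed $t$, the corresponding $a$ lies in $B$, $\|w\|\le\delta$, and $|h|\ge|k|/2$ pointwise. The distance from $a$ to $\ad$ is then $\gtrsim N^{-r}$ in the first norm, or $\gtrsim\eta^r$ in the second. The datum $\uf(\ad)$ is admissible for both families. Any reconstruction from it misses one of them by at least half this distance.
\end{proof}

We turn to Bregman distances. For a subgradient $\xi\in\partial f(\ad)\subset X$, let
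\[
D_\xi(a,\ad)=f(a)-f(\ad)-\langle\xi,a-\ad\rangle,\qquad\mathcal S=\{a\in\Q:f(a)\le f(\ad)+1\}.
\]
We shall assume that, for some $\zeta>0$ and $q\ge1$,
\begin{equation}\label{coer}
D_\xi(a,\ad)\ge\zeta\|a-\ad\|^q\ \text{ on }\mathcal S,\qquad\text{and}\qquad q\le2\ \text{ or }\ r\ge2 .
\end{equation}
Put $\Phi(t)=t$ if $q=1$. If $q>1$, put
\begin{equation}\label{Phi}
\Phi(t)=\inf_{\omega\in Y}\Big\{t(1+\|\omega\|)+\|\xi-\K^*\omega\|^{q/(q-1)}\Big\}.
\end{equation}
The function $\Phi$ is nondecreasing, $\Phi(t)\ge t$, and $\Phi(\lambda t)\le\lambda\Phi(t)$ for $\lambda\ge1$. Since $\ran\K^*$ is dense, $\Phi(t)\to0$ as $t\to0$. For $q>1$, weak compactness of balls in $Y$ shows that
\begin{equation}\label{range}
\Phi(t)=\OO(t)\ \text{ as }t\to0\quad\Longleftrightarrow\quad\xi\in\ran\K^* .
\end{equation}

The next lemma is a variational source condition in the sense of \cite{HKPS}. The use of approximate source conditions to derive such inequalities is known, see \cite{BH}. Here no assumption on the nonlinearity is made.

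\begin{lem}\label{lem:vsc}
Under \eqref{coer}, $|\langle\xi,h\rangle|\le\frac12D_\xi(a,\ad)+C\Phi(\|w\|)$ for all $a\in\mathcal S$.
\end{lem}

\begin{proof}
Suppose first that $\|h\|\le\varrho$. Let $\omega\in Y$ and $d=\|\xi-\K^*\omega\|$.

If $q\le2$, write $h=k+ckh$ and use \eqref{comp} and Lemma~\ref{lem:ehr} with $\epsilon=\zeta/8$. Since $\|h\|\le1$,
\[
|\langle\xi,h\rangle|\le2\|\omega\|\|w\|+2d\|h\|+\tfrac\zeta4\|h\|^q+C\|w\|.
\]
For $q=1$, fix $\omega$ with $d\le\zeta/8$. For $q>1$, use $2d\|h\|\le\frac\zeta4\|h\|^q+Cd^{q/(q-1)}$ and take the infimum over $\omega$.

If $r\ge2$, then $H^r(D)\subset W$. Multiplication by $(ch)(s)$ is therefore bounded on $V$ and on $V^*$, uniformly in $s$. So $\|\K(ckh)\|\lesssim\|\K k\|$, and $\|\K h\|\lesssim\|w\|$. Hence $|\langle\xi,h\rangle|\le C\|\omega\|\|w\|+d\|h\|$, and we conclude in the same way.

Now let $\|h\|>\varrho$, so that $D_\xi(a,\ad)\ge\zeta\varrho^q$. By Theorem~\ref{th:lin}(i), any sequence in $\mathcal S$ with $w\to0$ converges weakly to $\ad$. So there is $t_1>0$ such that $|\langle\xi,h\rangle|\le\zeta\varrho^q/2$ whenever $\|w\|\le t_1$. If $\|w\|>t_1$, the claim holds because $\mathcal S$ is bounded and $\Phi(\|w\|)\ge t_1$.
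\end{proof}

Together with \eqref{min}, the lemma shows that every minimizer in $\mathcal S$ satisfies
\begin{equation}\label{basic}
\frac{\rho^2}\alpha+\frac12D_\xi(\ar,\ad)\le\frac{\delta^2}\alpha+C\Phi(\rho+\delta).
\end{equation}
By \eqref{min}, all minimizers lie in $\mathcal S$ when $\delta^2\le\alpha$.

\begin{theo}[Convergence Rates]\label{th:breg}
Assume \eqref{coer} and let $\alpha\asymp\delta^2/\Phi(\delta)$. Then, as $\delta\to0$,
\[
D_\xi(\ar,\ad)=\OO(\Phi(\delta))\qquad\text{and}\qquad\|\uf(\ar)-\uf^\delta\|=\OO(\delta).
\]
\end{theo}

\begin{proof}
Since $\delta^2/\alpha\to0$, estimate \eqref{basic} applies. Its right side is at most $C(1+\rho/\delta)\Phi(\delta)$. Hence $(\rho/\delta)^2\lesssim1+\rho/\delta$. So $\rho\lesssim\delta$, and both claims follow.
\end{proof}

For the quadratic penalty we can bound the error from both sides. Assume that
\begin{equation}\label{quad}
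f(a)=\|a-a_0\|^2,\quad a_0\in\bar a+X,\quad\ad\text{ is interior},\quad x:=\ad-a_0\ne0 .
\end{equation}
Then $\xi=2x$, $D_\xi(a,\ad)=\|h\|^2$, and \eqref{coer} holds with $q=2$. Define
\[
x_\alpha=\alpha(\K^*\K+\alpha)^{-1}x,\qquad\beta(\alpha)=\|x_\alpha\|,\qquad\E(\alpha,\delta)=\sup\|\ar-\ad\| .
\]
The supremum is over all data of noise level $\delta$ and all minimizers.

\begin{theo}[Exact Order]\label{th:exact}
Assume \eqref{quad}. There is $t_0>0$ such that, for $0<\alpha\le t_0$ and $0\le\delta\le t_0\sqrt\alpha$, the minimizer of \eqref{tik} is unique and
\[
\E(\alpha,\delta)\asymp\beta(\alpha)+\frac\delta{\sqrt\alpha}.
\]
The number $t_0$ and the constants may depend on $\ad$ and $a_0$.
\end{theo}

\begin{proof}
Write the data as $\uf(\ad)+\sqrt\alpha z$, with $\|z\|\le t_0\le1$.

\emph{Localization.} As $t_0\to0$, estimate \eqref{min} gives $\rho\to0$. Then \eqref{basic} gives $\rho^2/\alpha+\|h\|^2\to0$, uniformly over $\alpha$, $z$ and the minimizers. By \eqref{comp}, for any given $t>0$ we can thus choose $t_0$ so that all minimizers satisfy
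\begin{equation}\label{ball}
\|k\|_\alpha+\|z\|\le t .
\end{equation}

\emph{The optimality condition.} Put $G(k)=\sum_{n\ge1}N_k^n\K_\alpha k$ and $H(k)=\sum_{n\ge1}(ck)^nk$. By \eqref{series}, the functional \eqref{tik} divided by $\alpha$ is
\[
\|\K_\alpha k-z\|^2+\|x+k\|^2+2\langle x,ck^2\rangle+E(k,z),
\]
where
\[
E=2\langle\K_\alpha k-z,G(k)\rangle+\|G(k)\|^2+2\langle k,H(k)\rangle+\|H(k)\|^2+2\langle x,H(k)-ck^2\rangle .
\]
Give $X\times Y$ the norm $\|k\|_\alpha+\|z\|$. Both $\|k\|$ and $\|\K_\alpha k\|$ are at most $\|k\|_\alpha$. So $E=\sum_{n\ge3}E_n$, where $E_n$ is the diagonal of an $n$-linear form of norm at most $C^n$, with $C$ independent of $\alpha$. For small $t$, on the ball \eqref{ball}, it follows that
\[
\|E'(k,z)\|\lesssim(\|k\|_\alpha+\|z\|)^2,\qquad\|E''(k,z)\|\lesssim t .
\]
Since $\ad$ is interior, the derivative in $k$ vanishes at a minimizer. As $\langle x_\alpha,g\rangle_\alpha=\langle x,g\rangle$, this condition reads
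\begin{equation}\label{euler}
k=-x_\alpha+L_\alpha z-\mathcal R(k,z),\qquad\langle\mathcal R(k,z),g\rangle_\alpha:=2\langle x,ckg\rangle+\tfrac12\partial_kE(k,z)g .
\end{equation}
We have $\mathcal R(0,0)=0$. By Lemma~\ref{lem:ehr}, the Lipschitz constant of $\mathcal R$ on \eqref{ball}, with values in $(X,\|\cdot\|_\alpha)$, is at most $2\epsilon+2C_\epsilon\sqrt\alpha+Ct$. We choose $\epsilon$, $t$ and then $t_0$ to make it at most $\gamma:=\sigma_0/16$.

Subtract the equations \eqref{euler} for two minimizers with data $z$ and $\tilde z$. This gives $\|k-\tilde k\|_\alpha\le3\|z-\tilde z\|$. So the minimizer is unique. We denote its coordinate by $k(z)$, and we have
\begin{equation}\label{lip}
\|k(z)-k(0)\|_\alpha\le3\|z\|,\qquad\|k(z)-k(0)-L_\alpha z\|_\alpha\le4\gamma\|z\| .
\end{equation}

\emph{Exact data.} Let $k=k(0)$. By \eqref{euler}, $\|k+x_\alpha\|_\alpha\le\gamma\|k\|_\alpha$. Hence
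\begin{equation}\label{energy}
\|k(0)\|_\alpha^2\asymp\|x_\alpha\|_\alpha^2=\langle x,x_\alpha\rangle\ge\frac{\alpha\|x\|^2}{\|\K\|^2+1}.
\end{equation}
Since $\langle x,x_\alpha\rangle\le\|x\|\beta(\alpha)$ and $\|k\|_\alpha^2\lesssim\|k\|^2/\alpha$, we obtain
\begin{equation}\label{sat}
\beta(\alpha)\gtrsim\alpha,\qquad\|k(0)\|\gtrsim\alpha .
\end{equation}
Also $\|\K k\|\le\sqrt\alpha\|k\|_\alpha\lesssim\langle x,x_\alpha\rangle$ by \eqref{energy}. We now estimate $\mathcal R$ by Lemma~\ref{lem:ehr} with $\epsilon=1/8$:
\[
\|k+x_\alpha\|\le\|\mathcal R(k,0)\|_\alpha\le\tfrac14\|k\|+C\|\K k\|+C\|k\|_\alpha^2\le\tfrac14\|k\|+C_1\langle x,x_\alpha\rangle .
\]
The range of $\K^*\K$ is dense, so we can fix $v\in X$ with $\|x-\K^*\K v\|\le1/(4C_1)$. Since $\|\K^*\K x_\alpha\|\le\alpha\|x\|$,
\[
\|k+x_\alpha\|\le\tfrac14\|k\|+\tfrac14\beta(\alpha)+C\alpha .
\]
Together with \eqref{sat}, this proves $\|k(0)\|\asymp\beta(\alpha)$.

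\emph{Noisy data.} Recall that $\|h\|\asymp\|k\|$. The upper bound follows from the previous step and \eqref{lip}. The choice $z=0$ gives $\E\gtrsim\beta(\alpha)$. By Proposition~\ref{pr:gap}, there is $z$ of norm $\delta/\sqrt\alpha$ with $\|L_\alpha z\|\ge\sigma_0\|z\|/2$. Then \eqref{lip} gives $\|k(z)-k(0)\|\ge\sigma_0\|z\|/4$. So one of $k(z)$ and $k(0)$ has norm at least $\sigma_0\delta/(8\sqrt\alpha)$.
\end{proof}

The converse results of the linear theory \cite{Neu97,AEHS} now carry over.

\begin{cor}\label{cor:holder}
Assume \eqref{quad}, and let $\E_*(\delta)$ be the infimum of $\E(\alpha,\delta)$ over $\delta^2/t_0^2\le\alpha\le t_0$. For $0<\mu\le1$,
\[
\E_*(\delta)=\OO\big(\delta^{2\mu/(2\mu+1)}\big)\quad\Longleftrightarrow\quad\beta(\alpha)=\OO(\alpha^\mu).
\]
This holds whenever $x\in\ran(\K^*\K)^\mu$. Moreover, $\E_*(\delta)\gtrsim\delta^{2/3}$ always.
\end{cor}

\begin{proof}
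For sufficiency, take $\alpha=\delta^{2/(2\mu+1)}$. Conversely, suppose that for each small $\delta$ some $\alpha'$ satisfies $\beta(\alpha')+\delta/\sqrt{\alpha'}\le C\delta^{2\mu/(2\mu+1)}$. Then $\alpha'\ge\alpha:=C^{-2}\delta^{2/(2\mu+1)}$. As $\beta$ is nondecreasing, $\beta(\alpha)\le\beta(\alpha')\lesssim\alpha^\mu$. The last two claims follow from $\alpha\lambda^\mu/(\lambda+\alpha)\le\alpha^\mu$ and from \eqref{sat}.
\end{proof}

For $\mu=1$ the Bregman distance is $\OO(\delta^{4/3})$, whatever the size of the source element.

\section{Morozov's Principle}\label{sec:mor}

The parameter choice in Theorem~\ref{th:breg} depends on the unknown $\Phi$. Discrepancy principles avoid this. The following definition covers both rules used in \cite{AZ}.

\begin{df}\label{df:disc}
Fix $1<\tau_1\le\tau_2$ and $\nu\ge1$. A minimizer $\ar$ satisfies the \emph{discrepancy criterion} if its residual is at most $\tau_2\delta$ and, for some $\alpha'\in[\alpha,\nu\alpha]$, some minimizer $a^\delta_{\alpha'}$ has residual $\rho'\ge\tau_1\delta$.
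\end{df}

The sequential principle of \cite{AHM} corresponds to $\tau_1=\tau_2$ and $\alpha'=\nu\alpha$. Morozov's principle is the case
\begin{equation}\label{mor}
\tau_1\delta\le\|\uf(\ar)-\uf^\delta\|\le\tau_2\delta .
\end{equation}
The passage from Lemma~\ref{lem:vsc} to the next theorem follows the argument of Hofmann and Math\'e \cite{HM}.

\begin{theo}\label{th:mor}
Let $\ar$ satisfy the discrepancy criterion. Then \eqref{free} holds as $\delta\to0$. Under \eqref{coer} we also have $D_\xi(\ar,\ad)=\OO(\Phi(\delta))$.
\end{theo}

\begin{proof}
Applied at $\alpha'$, inequality \eqref{min} gives $f(a^\delta_{\alpha'})\le f(\ad)$ and $(\tau_1^2-1)\delta^2\le\nu\alpha f(\ad)$. Applied at $\alpha$, it then shows that $f(\ar)$ is bounded. Also $\|w\|\le(\tau_2+1)\delta$. These are the two facts used to prove \eqref{free}.

Under \eqref{coer}, estimate \eqref{basic} holds at $\alpha'$ and gives
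\[
(1-\tau_1^{-2})\frac{\rho'^2}{\alpha'}\le C\Phi(2\rho')\le2C\frac{\rho'}\delta\Phi(\delta).
\]
We have thus shown that
\begin{equation}\label{lowalpha}
\rho'\ge\tau_1\delta\quad\Longrightarrow\quad\delta^2/\alpha'\lesssim\Phi(\delta).
\end{equation}
Hence $\delta^2/\alpha\lesssim\Phi(\delta)\to0$. So \eqref{basic} holds at $\alpha$ too, and its right side is $\OO(\Phi(\delta))$.
\end{proof}

For the quadratic penalty this bound is attained. Let $\E_M(\delta)$ be the supremum of $\|\ar-\ad\|$ over all data of noise level $\delta$ and all pairs $(\alpha,\ar)$ that satisfy \eqref{mor}.

\begin{theo}\label{th:morexact}
Assume \eqref{quad} and $1<\tau_1<\tau_2$. For small $\delta$, condition \eqref{mor} can be met for all data, and
\[
\E_M(\delta)^2\asymp\Phi(\delta).
\]
In particular, $\E_M(\delta)^2=\OO(\delta)$ if and only if $\ad-a_0\in\ran\K^*$.
\end{theo}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{th:exact}. After decreasing $t$ and $t_0$, the map $k\mapsto\K_\alpha k+G(k)$ is $2$-Lipschitz for $\|\cdot\|_\alpha$ on the ball \eqref{ball}. Let $\rho_0(\alpha)$ be the residual for exact data. It is positive by \eqref{sat} and the injectivity of $\uf$. By \eqref{lip}, the residual $\rho(\alpha)$ for the data $\uf^\delta$ satisfies
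\begin{equation}\label{res}
|\rho(\alpha)-\rho_0(\alpha)|\le7\|\uf^\delta-\uf(\ad)\|,\qquad\delta^2/t_0^2\le\alpha\le t_0 .
\end{equation}

The function $\rho$ is continuous on this interval. Indeed, if $\alpha_n\to\alpha$, every weak cluster point of the minimizers is the unique minimizer for $\alpha$, and Theorem~\ref{th:lin}(i) applies. For small $\delta$, we have $\rho(t_0)>\tau_2\delta$ by \eqref{res}, and $\rho(\delta^2/t_0^2)<\tau_1\delta$ by \eqref{lowalpha}. So $\rho$ takes every value in $[\tau_1\delta,\tau_2\delta]$.

The upper bound on $\E_M$ is Theorem~\ref{th:mor}. For the lower bound, choose $\alpha$ in the same interval with $\rho_0(\alpha)=(\tau_1+\tau_2)\delta/2$. Let $\lambda=\min\{1,(\tau_2-\tau_1)/14\}$. By \eqref{res}, this $\alpha$ satisfies \eqref{mor} for all data within $\lambda\delta$ of $\uf(\ad)$. Hence
\[
\E_M(\delta)\ge\E(\alpha,\lambda\delta)\gtrsim m:=\beta(\alpha)+\delta/\sqrt\alpha .
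\]
Now take $\omega=2\K x_\alpha/\alpha$ in \eqref{Phi}, so that $\xi-\K^*\omega=2x_\alpha$. We have $\|k(0)\|\lesssim\beta(\alpha)$ and $\|\K k(0)\|\le2\rho_0(\alpha)\lesssim\delta$. So \eqref{energy} gives
\[
\sqrt\alpha\,(1+\|\omega\|)\lesssim\|x_\alpha\|_\alpha\lesssim\|k(0)\|_\alpha\lesssim m .
\]
Therefore $\Phi(\delta)\lesssim m\delta/\sqrt\alpha+\beta(\alpha)^2\lesssim m^2$. The last claim is \eqref{range}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Subgradients with a Bounded Density}

For a natural class of subgradients, $\Phi$ can be estimated directly.

\begin{pr}\label{pr:ex}
Let $q=2$. Suppose that $\langle\xi,g\rangle=\int_{\Omega_0}\Xi\,g$ for all $g\in X$, where $\Xi\in L^\infty(\Omega_0)$. Then, as $\delta\to0$:
\begin{itemize}
\item[{\rm(i)}] $\Phi(\delta)\lesssim|\log\delta|^{-2r-1}$;
\item[{\rm(ii)}] $\Phi(\delta)\lesssim\delta^{r/(r+1)}$ if $\Xi=0$ for small $\tau$;
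\item[{\rm(iii)}] $\Phi(\delta)\asymp|\log\delta|^{-2r-1}$ if $\Xi$ has a positive lower bound on $(0,S)\times(0,\eta_0)\times J$, for some $\eta_0>0$ and some nonempty open interval $J$.
\end{itemize}
\end{pr}

\begin{proof}
Suppose that $|\langle\xi,g\rangle|\le A\|g\|+B\|\K g\|$ on $X$. The Hahn--Banach theorem, applied on the graph of $\K$, gives $\omega$ with $\|\omega\|\le B$ and $\|\xi-\K^*\omega\|\le A$. Then $\Phi(\delta)\le\delta(1+B)+A^2$.

Applied to $c^2g$, estimate \eqref{stab} gives $\|g\|_{L^2(\Omega_\eta)}\lesssim e^{C/\eta}\|\K g\|^\vartheta\|g\|^{1-\vartheta}$. The set $\Omega_0\setminus\Omega_\eta$ has measure $\OO(\eta)$. So \eqref{layer} and Young's inequality yield
\[
|\langle\xi,g\rangle|\lesssim\eta^{1/2}\|g\|_{L^2(\Omega_0)}+\|g\|_{L^2(\Omega_\eta)}\lesssim\eta^{r+1/2}\|g\|+e^{C'/\eta}\|\K g\| .
\]
The choice $\eta=2C'/|\log\delta|$ proves (i). In case (ii) we keep $\eta$ fixed and get $|\langle\xi,g\rangle|\lesssim\epsilon\|g\|+\epsilon^{-2/r}\|\K g\|$ for all $\epsilon>0$. We take $\epsilon^2=\delta^{r/(r+1)}$.

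For (iii), choose $\tilde\chi$ supported in $(0,1)\times(J\setminus\{0\})$. By Lemma~\ref{lem:test}, for every $\omega$,
\[
\eta^{r+1/2}\lesssim\langle\xi,\tilde g_\eta\rangle\lesssim\|\xi-\K^*\omega\|+\|\omega\|e^{-1/(C\eta)} .
\]
If $\|\omega\|\le1/\delta$, the choice $\eta=1/(2C|\log\delta|)$ gives $\|\xi-\K^*\omega\|^2\gtrsim|\log\delta|^{-2r-1}$. If $\|\omega\|>1/\delta$, the expression in \eqref{Phi} exceeds $1$.
\end{proof}

For instance, let $\ad=\bar a$, let $\Xi$ be a small positive constant, and let $a_0=\ad-\xi/2$. By Theorem~\ref{th:morexact}, the worst-case Bregman distance under Morozov's principle has the exact order $|\log\delta|^{-2r-1}$. So the density of $\ran\K^*$ alone gives no H\"older rate in $X$.

\subsection{The Restriction on the Coercivity Exponent}

\begin{pr}\label{pr:q}
Let $r<2$, $q>4/(2-r)$, and let $\ad$ be interior. There is a $q$-coercive penalty with $\xi\in\ran\K^*$ such that, for exact data and $\alpha=\delta$, we have $D_\xi(\ar,\ad)/\delta\to\infty$ as $\delta\to0$.
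\end{pr}

\begin{proof}
Let $\xi=-\K^*\omega_\chi$ and $f(a)=\langle\xi,h\rangle+\|h\|^q+C_0$, with $C_0$ so large that $f\ge0$. Then $D_\xi(a,\ad)=\|h\|^q$, and $\ar$ minimizes
\[
\mathcal J=\|w\|^2/\delta+\langle\xi,h\rangle+\|h\|^q .
\]
Test with $k=tg_N$, where $N^4=M/\delta$ and $M$ is large and fixed. Since $|\langle\xi,k\rangle|\le C\delta+\|\K k\|^2/\delta$, estimate \eqref{osc} gives
\[
\min\mathcal J\le C\delta-C^{-1}t^2\delta^{r/2}+Ct^q .
\]
Let $t^{q-2}$ be a small multiple of $\delta^{r/2}$. Then $t^q\asymp\delta^{rq/(2q-4)}$, and this exponent is less than $1$. Hence $-\min\mathcal J\gtrsim t^2\delta^{r/2}\asymp t^q$ for small $\delta$.

Now consider a minimizer. We may assume $\|h\|\le\varrho$, since otherwise $D_\xi\ge\varrho^q$. By \eqref{omega}, \eqref{comp} and \eqref{stab},
\[
-\langle\xi,h\rangle\lesssim\|w\|+\int_0^S\!\!\int_D\chi k^2\lesssim\|w\|+\|w\|^{2\vartheta}\|h\|^{2-2\vartheta}.
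\]
Since $\vartheta/(1-\vartheta)=r/2$, Young's inequality gives $-\mathcal J\lesssim\delta+\delta^{r/2}\|h\|^2$. Comparing the two bounds, we find $\|h\|\gtrsim t$. So $D_\xi(\ar,\ad)\gtrsim\delta^{rq/(2q-4)}$.
\end{proof}

\section{Conclusions}

Written in terms of the reciprocal variance, the calibration problem with $L^2$ data behaves like a linear one. This holds for all $r>1$, although the $L^2$ cone condition in the variance itself fails for $r<2$. We obtained from it optimal rates without source conditions and, for the quadratic penalty at interior points, the exact order of the error. The logarithmic rates come from short maturities away from the money, where prices are exponentially insensitive to the variance.

We have not settled the Bregman rate for $r<2$ and $2<q\le4/(2-r)$; the rates \eqref{free} still hold there. The two-sided estimates also leave out families that touch the bounds $a_1$ and $a_2$.

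\appendix
\section{Proofs of Technical Results}

\subsection{Proof of Proposition~\ref{pr:iso}}

Multiply both equations by $a$, and reverse time in the adjoint one. Each then has the form
\[
v_\tau-av_{yy}-dv_y-mv=z,\qquad v\in W_0 .
\]
Here $d=\pm(b-a)$ is bounded, and $m$ is $0$ or $a\T(1/a)$. So $\|m\|_{L^2(D)}\lesssim\|\nabla a\|_{L^2(D)}$, and the operator is bounded from $W_0$ to $L^2(D)$ by \eqref{Walg}. Multiply by $v-v_{yy}$ and integrate in $y$, using $\|v(\tau)\|_\infty\le\|v(\tau)\|_{H^1}$. With norms taken over $\R$, we get
\[
\frac d{d\tau}\|v\|_{H^1}^2+a_1\|v_{yy}\|_{L^2}^2\le C\big(1+\|m(\tau)\|_{L^2}^2\big)\|v\|_{H^1}^2+C\|z\|_{L^2}^2 .
\]
The coefficient on the right is integrable in $\tau$. Gronwall's lemma and the equation give $\|v\|_W\le C\|z\|_{L^2(D)}$, where $C$ depends only on $a_1,a_2,b,T$ and $\|m\|_{L^2(D)}$. The same bound holds along the segment that joins the operator to $\partial_\tau-\bar a\partial_y^2$, which is an isomorphism. The method of continuity gives surjectivity. \qed

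\subsection{Proofs of Results from Section~\ref{sec:for}}

\noindent{\bf Proof of Lemma~\ref{lem:alg}.}
Since $H^r(D)$ is an algebra, the $j$th Fourier coefficient of $g\tilde g$ has norm at most $C\sum_i\|\hat g(i)\|_{H^r}\|\hat{\tilde g}(j-i)\|_{H^r}$. We also have $|j|^l\lesssim|i|^l+|j-i|^l$ and, since $l>1/2$, $\sum_i\|\hat g(i)\|_{H^r}\lesssim\|g\|$. Young's convolution inequality gives the product estimate.

Thus $\R\oplus X$ is a commutative Banach algebra under an equivalent norm. Its spectral radius $\operatorname{spr}(v)=\lim\|v^n\|^{1/n}$ is a continuous seminorm. Let $v$ be a constant plus a finite cosine sum in $s$ with coefficients in $C_c^\infty(\overline D)$. The Leibniz rule gives $\|v^n\|\le C_vn^M\|v\|_\infty^n$, with $M$ depending only on $l$ and $r$. So $\operatorname{spr}(v)\le\|v\|_\infty$ on a dense set, and hence everywhere. For $a\in\Q$ we have $\|1-a/a_2\|_\infty<1$. Therefore $1/a=a_2^{-1}\sum_{n\ge0}(1-a/a_2)^n$ converges in $\R\oplus X$. \qed

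\medskip
\noindent{\bf Proof of Lemma~\ref{lem:mult}.}
Let $\chi_0(\tau)$ be a smooth cutoff that equals $0$ for $\tau\le\eta/2$ and $1$ for $\tau\ge\eta$, with $|\chi_0'|\lesssim1/\eta$. Put $v=\chi_0\theta_a\in L^2(D)$. By \eqref{theta},
\[
\int_DvP_a^*\psi=\int_Dz\psi,\qquad z=\chi_0'\theta_a/a-v\,\T(1/a),
\]
for $\psi\in C_c^\infty([0,T)\times\R)$. By density this holds for all $\psi\in V$, that is, $P_av=z$ in $V^*$. By \eqref{gauss}, $\|v\|_\infty\lesssim\eta^{-1/2}$, so $\|z\|_{L^2}\lesssim1/\eta$. By Proposition~\ref{pr:iso}, this equation has a solution in $W_0$ and at most one in $L^2(D)$. Hence $v\in W_0$ and $\|v\|_W\lesssim1/\eta$.

The bound on $\phi\theta_a=\phi v$ follows, because $W$ is an algebra. On $D_\eta$ we have $v\ge C^{-1}e^{-C/\eta}$ by \eqref{gauss}, and
\[
\Big(\frac\phi v\Big)_\tau=\frac{\phi_\tau}v-\frac{\phi v_\tau}{v^2},\qquad
\Big(\frac\phi v\Big)_{yy}=\frac{\phi_{yy}}v-\frac{2\phi_yv_y+\phi v_{yy}}{v^2}+\frac{2\phi v_y^2}{v^3}.
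\]
By \eqref{Walg}, each term has $L^2$ norm at most $Ce^{C/\eta}\|\phi\|_W$. \qed

\medskip
\noindent{\bf Proof of Proposition~\ref{pr:stab}.}
Fix $s$. For $\phi\in C_c^\infty(D_\eta)$, write $\int g\phi=\int(g\theta_a)(\phi/\theta_a)$. Lemma~\ref{lem:mult} and $\|\phi\|_W\lesssim\|\phi\|_{H^2}$ give
\[
\|g\|_{H^{-2}(D_\eta)}\le Ce^{C/\eta}\|g\theta_a\|_{V^*}.
\]
On a rectangle we have $\|g\|_{L^2}\le C\|g\|_{H^{-2}}^\vartheta\|g\|_{H^r}^{1-\vartheta}$. This follows from the same inequality on $\R^2$, since a bounded Lipschitz domain has one extension operator that is bounded on Sobolev spaces of all real orders \cite{Ry}. The constant is uniform in $\eta\le T/2$, by rescaling $\tau$. Integration in $s$ and H\"older's inequality give \eqref{stab}.

Let $|\cdot|_r$ be the top-order seminorm of $H^r$ on an interval, of Slobodeckij type if $r$ is not an integer. It vanishes only on polynomials, and a polynomial that vanishes on $(1,2)$ is zero. The usual compactness argument therefore gives
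\[
\|v\|_{L^2(0,2)}\le C\big(\|v\|_{L^2(1,2)}+|v|_r\big),\qquad v\in H^r(0,2).
\]
After scaling, $\|v\|_{L^2(0,2\eta)}\le C(\|v\|_{L^2(\eta,2\eta)}+\eta^r\|v\|_{H^r(0,T)})$. Square this and integrate over $|y|<R$. Since $H^r(D)$ embeds in $L^2(\R;H^r(0,T))$, we obtain \eqref{layer}. \qed

\end{document}
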